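\documentclass[letterpaper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{times}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Efficient, truthful Dodgson auctions and the value of spare votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Covey and Homan proposed scoring a candidate by the money an auction must pay
voters to make it a Condorcet winner. They asked how this score compares with
edit distance once voters name their own costs. We answer this for Dodgson's
edits, with arbitrary private swap costs and voters who care only about
payments and their own swaps. No truthful auction stays within any factor of
the weighted Dodgson score itself, so we compare with the least cost of winning
with $q\ge1$ votes to spare. Suppose there are $n\ge 2q$ voters and $m$
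candidates, and a given candidate needs at most $r$ more votes against each
opponent. We give a randomized, universally truthful, polynomial-time auction
that always makes it a Condorcet winner. Its expected payment is at most
$(1+r/q)\,m^{1/(q+1)}\,(nm)^{o(1)}$ times that cost. Apart from the last
factor, this is optimal in the worst case, even among auctions that use
unlimited time and are truthful only in expectation. With spare votes
proportional to the deficits, plus logarithmically many, the ratio is
$(nm)^{o(1)}$. The upper bound holds for buying any set multicover from sellers
who offer nested sets.
\end{quote}
\end{abstract}

\section{Introduction}
A Condorcet winner is a candidate that loses none of its pairwise majority
contests. Many elections have no such candidate, and a voting rule must then
decide who comes closest. Dodgson's rule measures closeness by edits. It counts
the swaps of adjacent candidates, in individual voters' rankings, that are
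needed to make a candidate a Condorcet winner. This score is $\NP$-hard to
compute~\cite{BTT}, but Covey and Homan~\cite{CH} showed that a greedy rule
approximates it within a logarithmic factor.

They also interpreted their rule as an auction. A controller pays voters to
change their rankings, and a candidate's score is the total it must pay. The
auction agrees with the greedy rule when all swaps have one common cost. Their
paper ends by asking how the score compares with edit distance if each voter
may specify a cost for each edit. A voter may then misstate its costs, so we
ask for an auction in which honest reporting is a dominant strategy.

A small election shows one difficulty. Take the profile
\[
\begin{array}{lcl}
a_1>_1c>_1a_2>_1a_3&\quad&a_1>_4a_2>_4a_3>_4c\\
a_2>_2c>_2a_3>_2a_1&&a_2>_5a_3>_5a_1>_5c\\
a_3>_3c>_3a_1>_3a_2&&a_3>_6a_1>_6a_2>_6c.
\end{array}
\]
Candidate $c$ needs one more vote against each opponent. Suppose voters one to
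three will raise $c$ for free, while each other voter charges one unit for
moving $c$ any distance. The cheapest edits cost nothing. Yet the
Vickrey--Clarke--Groves (VCG) auction pays three units, because each of the
first three voters would cost one unit to replace. In the same example with
$m$ candidates it pays $m-1$, although $q$ units would buy $q$ spare votes
against every opponent.

The second difficulty is computational. VCG needs an exact optimum. Greedy
rules can often be made truthful when each seller holds one private number,
but here a voter holds up to $m-1$ of them.

We overcome both difficulties. Let $r_d$ be the number of votes that $c$ needs
against $d$, and choose a number $t_d$ of spare votes, $1\le t_d\le n/2$. Let
$D_t$ be the least cost of gaining $r_d+t_d$ votes against each $d$ that beats
$c$, and put
\begin{equation}\label{e:rho}
\rho=\max_d\Bigl(1+\frac{r_d}{t_d}\Bigr)m^{1/(t_d+1)}.
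\end{equation}
We give a universally truthful, polynomial-time auction that always makes $c$ a
Condorcet winner and pays at most $\rho\,(nm)^{o(1)}D_t$ in expectation
(Theorems~\ref{t:time}, \ref{t:win} and~\ref{t:pay}). It needs no prior and no
bound on the costs. The factor $\rho$ cannot be improved by more than a
constant in the worst case, even with unlimited time and with one private
number per voter (Theorem~\ref{t:lower}). Without spare votes no ratio is
achievable (Proposition~\ref{p:none}).

For instance, when each deficit can be closed by one vote and $n$ is polynomial
in $m$, the best worst-case ratio is $m^{1/2+o(1)}$ with one spare vote,
$m^{1/3+o(1)}$ with two, and so on. The spare votes occur in the benchmark, and
the auction is not required to buy them. With a larger margin in the benchmark
the auction can also choose the winner, with a payment guarantee that holds
with high probability (Theorem~\ref{t:choose}).

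The main idea is to distort each voter's costs so that they grow geometrically
along a sparse sequence of positions. If a suitable linear program then uses
one of these positions at all, the advance to it must be valuable according to
the \emph{other} voters' reports alone. We can therefore round the whole
fractional solution upward, at prices that their recipients cannot influence.

\subsection*{Related work}
Caragiannis et al.~\cite{CCF} give logarithmic upper and lower bounds on
approximating the Dodgson score, and approximations with good voting
properties are studied in~\cite{CKKP}. Swaps with individual but public costs
are the subject of swap and shift bribery~\cite{EFS,EF}.

Lavi and Swamy~\cite{LS} turn fractional VCG into efficient auctions for
packing problems that are truthful in expectation. Their method optimizes over
a fixed range of lotteries. For covering problems, such a range must contain
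every minimal cover if the approximation ratio is to be
finite~\cite{DR,MS}. The closest work to ours is that of Minooei and
Swamy~\cite{MS} on covering with multi-parameter sellers. They treat facility
location and vertex cover. For vertex cover their ratio is $O(s^2\log n)$ when
each seller owns $s$ of the $n$ vertices, and they also bound payments. Our
overhead beyond the unavoidable factor $\rho$ is subpolynomial, although each
seller has up to $m-1$ parameters.

Bounds on the payments of truthful auctions go back to Archer and
Tardos~\cite{AT} and Talwar~\cite{Tal}, who compare them with the cost of a
second solution. Karlin, Kempe and Tamir~\cite{KKT} use an equilibrium
benchmark, and spectral methods give frugal auctions for vertex cover and
related problems~\cite{KSM,CEGP}. These results concern one-parameter sellers.
We know of no earlier version of the trade-off~\eqref{e:rho}, even for ordinary
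set cover. Exchanging extra competition for a better guarantee is in the spirit
of Bulow and Klemperer~\cite{BK}.

Several of our tools are borrowed. Prices that vary exponentially with supply
appear in~\cite{BGN}, and randomly biased VCG auctions in~\cite{NR}. Our system
of hops is a standard way to shortcut a path; compare~\cite{Yao}. The lower
bound uses an averaging argument of a kind common in work on frugality, and
Section~\ref{s:choose} uses random sampling as in~\cite{GHW}.

\section{Definitions}
\subsection{Elections}
There are $n\ge2$ voters, each with a public strict ranking of $m\ge3$
candidates. Put $N=nm$ and fix a candidate $c$. Logarithms have base two.

If $f_d$ voters rank $d$ above $c$, put $r_d=f_d-\lfloor n/2\rfloor$. We call
$d$ a \emph{rival} if $r_d\ge1$. Sums and maxima over $d$ range over rivals. If
there are none, nothing needs to be bought. As in the formal definition
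of~\cite{CH}, ties are allowed, so $c$ becomes a Condorcet winner once it gains
$r_d$ votes against every rival $d$.

Let voter $i$ rank $h_i<m$ candidates above $c$. Moving $i$ to \emph{level}
$\ell\in\{0,\ldots,h_i\}$ means swapping $c$ upward $\ell$ times in its
ranking. This level \emph{passes} the $\ell$ candidates that $c$ overtakes.

\subsection{Edit-based auctions}
Each swap has a private, nonnegative, rational cost. Let $b_i(\ell)$ be voter
$i$'s total cost for level $\ell$. Thus $b_i$ is any nondecreasing rational
function with $b_i(0)=0$. A voter's utility is its payment minus its cost.

An \emph{auction} maps reported costs to levels and payments, and must always
make $c$ a Condorcet winner. It is \emph{truthful} if, whatever the others
report, an honest report maximizes a voter's utility and makes that utility
nonnegative. A randomized auction is \emph{universally truthful} if this holds
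for every outcome of its coins. It is \emph{truthful in expectation} if this
holds for expected utility, which is a weaker requirement.

A \emph{fractional solution} $x$ gives each voter a distribution over its
levels. Let $x_{id}$ be the probability that voter $i$ passes $d$, and let
$g_d=\sum_i x_{id}$ be the \emph{gain} against $d$. Fix integers $t_d$ with
$1\le t_d\le\lfloor n/2\rfloor$, so that $r_d+t_d\le f_d$. Let $D_t^*$ be the
least expected total cost of a fractional solution with $g_d\ge r_d+t_d$ for
all $d$. Let $D_t\ge D_t^*$ be the same minimum over deterministic levels. We
write $D_q$ when every $t_d$ equals $q$, and $D_0$ for the minimum with no
spare votes, which is the weighted Dodgson score.

\subsection{The auction}
We use the following integer parameters, which depend only on $n$ and $m$:
\[
\begin{array}{lll}
L=\lceil\log m\rceil,&T=8L,&J=\lceil\log(nm^2L)\rceil,\\[2pt]
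k=\bigl\lceil\sqrt{\log N/\log\log N}\,\bigr\rceil,\quad&
K=\lceil m^{1/k}\rceil,\quad&C=kK^2,\\[2pt]
A=T^{4k},&\Lambda=4ACJ,&\Gamma=\lceil\sqrt k\,\rceil.
\end{array}
\]
Let $Q$ be the least power of two with $Q^\Gamma\ge nmL$. Note that $L\ge2$ and
$\log\Lambda=O(\sqrt{\log N\log\log N})$.

\paragraph{Hops and ladders.}
A pair of integers $0\le u<v$ is a \emph{hop} if, for some
$j\in\{0,\ldots,k-1\}$, both are multiples of $K^j$ and $v-u\le K^{j+1}$. For
any integer $s$, at most $C$ hops satisfy $u<s\le v$, since each $j$ leaves at
most $K$ choices for each endpoint.

\begin{proposition}\label{p:ladder}
From $b_i$ one can compute in polynomial time an increasing sequence of levels,
called rungs, and a cost $\hat b_i(v)$ for each rung $v$, with these
properties.
\begin{enumerate}
\item[(a)] The lowest rung $v$ has $b_i(v)=\hat b_i(v)=0$.
\item[(b)] Consecutive rungs $u<v$ form a hop and satisfy
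$\hat b_i(v)\ge T\hat b_i(u)$ and $\hat b_i(v)\ge Tb_i(v)$.
\item[(c)] For every level $\ell$ there is a rung $v\ge\ell$ with
$\hat b_i(v)\le Ab_i(\ell)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first join any levels $u<v$ by an increasing path of at most $2k$ hops. Take
the largest $j\le k-1$ for which $[u,v]$ contains a multiple of $K^j$. Round $u$
up to multiples of $K,K^2,\ldots,K^j$ in turn, and round $v$ down in the same
way. Each rounding that changes a number gives a hop. The two final numbers are
multiples of $K^j$ and differ by less than $K^{j+1}$. This follows from the
choice of $j$ if $j<k-1$, and from $v<m\le K^k$ otherwise. So they are equal or
form a hop.

Let the lowest rung be the highest level of cost zero, and give it
$\hat b_i=0$. Put $M=T^{2k}$. For each integer $j$, the levels with
$M^{j-1}<b_i(\ell)\le M^j$ form an interval $(u,v]$. If it is nonempty, join $u$
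to $v$ as above. Make the end of the $s$th hop a rung, with cost $T^sM^j$.

These costs lie between $TM^j$ and $M^{j+1}$, and the rungs of earlier
intervals cost at most $M^j$. This gives (b). For $\ell\in(u,v]$ we have
$\hat b_i(v)\le M^{j+1}<M^2b_i(\ell)=Ab_i(\ell)$, which gives (c). Levels of cost
zero are served by the lowest rung.
\end{proof}

\paragraph{Penalties.}
Let $w_d=(t_d+1)/L$, so that $2/L\le w_d\le t_d$. For a \emph{scale} $S>0$ and
real $z$, define
\[
\sigma_d(z)=\frac{S}{w_d}\,2^{-\max\{0,\lfloor(z-r_d+1)/w_d\rfloor\}},
\qquad
\varphi_d(z)=\int_z^\infty\sigma_d(y)\,dy .
\]
We think of $\sigma_d(z)$ as the value of a further vote against $d$ when the
gain is $z$. The penalty $\varphi_d$ is convex, decreasing and piecewise
linear. Directly from the definition,
\begin{align}
&\sigma_d(z)\le SL/2,\qquad
\sigma_d(z+y)\ge2^{-\lceil y/w_d\rceil}\sigma_d(z)\quad(y\ge0),
\label{e:smooth}\\
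&\varphi_d(0)\le nLS,\qquad
\varphi_d(r_d+t_d+jw_d)\le 2^{-j}\cdot 2S/m\quad(j=0,1,\ldots).
\label{e:tail}
\end{align}
For the last line, note that $\varphi_d(r_d-1)=2S$ and that the penalty halves
after each further $w_d$ votes.

\paragraph{The linear programs.}
Given weights $\omega_i\ge1$, let
\[
\Phi_S=\min_x\ \Bigl(\sum_i\frac{\E_{v\sim x_i}[\hat b_i(v)]}{\omega_i}
+\sum_d\varphi_d(g_d)\Bigr),
\]
where each $x_i$ is a distribution over the rungs of voter $i$. For any level
$\ell$, rung or not, let $G_{i,S}(\ell)$ be the same minimum with voter $i$ held
at level $\ell$ and its cost term omitted. The function $G_{i,S}$ is
nonincreasing and depends on neither $b_i$ nor $\omega_i$. For every rung $v$,
\begin{equation}\label{e:G}
G_{i,S}(h_i)\le\Phi_S\le G_{i,S}(v)+\hat b_i(v)/\omega_i,
\qquad
G_{i,S}(0)-G_{i,S}(h_i)\le mLS .
\end{equation}
The last inequality follows from the bound on $\sigma_d$ in~\eqref{e:smooth}.

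\paragraph{Scales.}
For each voter who ranks $d$ above $c$, consider its cost for the first level
that passes $d$. Let $\beta_d$ be the $r_d$th smallest of these costs. Let $S_0$
be the least power of two, negative exponents allowed, that is at least
$2A\max_dt_d\beta_d$. If this maximum is zero, let $S_0=0$. Define $S_i$ in the
same way with voter $i$ left out, keeping $r_d$ and $t_d$ unchanged. Then
\begin{equation}\label{e:scale}
S_0\le S_i\le4AD_t^* .
\end{equation}
Indeed, leaving out one voter raises $\beta_d$ at most to the $(r_d+1)$st
smallest cost $\beta'_d$. A fractional solution with gain $r_d+t_d$ obtains at
least $t_d$ of it from outside the $r_d$ cheapest voters, so
$t_d\beta'_d\le D_t^*$.

Put $\mathcal S_i=\{2^{-j}S_i:0\le j<J\}$, or $\mathcal S_i=\emptyset$ if
$S_i=0$. We call the following auction ``Ladder-Dodgson.''

\begin{quote}
\texttt{Input:} the rankings, $c$, the numbers $t_d$, and the reports $b_i$.
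\begin{enumerate}
\item Compute each voter's rungs and costs $\hat b_i$.
\item Independently draw $j_i\in\{0,\ldots,\Gamma\}$ with
$\Pr[j_i\ge j]=Q^{-j}$ for $0\le j\le\Gamma$. Let $\omega_i=\Lambda^{j_i}$.
\item For each voter $i$ and each $1\le v\le h_i$, price the $v$th swap at
\[
p_i(v)=\omega_i\Bigl(\frac{S_i}{nm}+\sum_{S\in\mathcal S_i}\
\sum_{u:\,(u,v)\text{ a hop}}\bigl(G_{i,S}(u)-G_{i,S}(v)\bigr)\Bigr).
\]
\item Let $\pi_i(\ell)=\sum_{v\le\ell}p_i(v)$. Move voter $i$ to the highest
level $\ell_i$ that maximizes $\pi_i(\ell)-b_i(\ell)$, and pay it
$\pi_i(\ell_i)$.
\end{enumerate}
\end{quote}

\section{Approximating the score with spare votes}\label{s:upper}
\begin{theorem}\label{t:time}
Ladder-Dodgson runs in polynomial time and is universally truthful.
\end{theorem}
\begin{proof}
It computes at most $nmJ$ values $G_{i,S}(\ell)$. On $[0,n]$ each penalty is the
maximum of $O(nL)$ linear functions, whose coefficients are rationals of
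polynomial length. So each value is the optimum of a linear program of
polynomial size. Each $j_i$ can be drawn with $\Gamma\log Q$ fair bits.

Fix the coins. Voter $i$'s prices do not depend on its report. An honest report
gives it a best level at these prices, and level zero has utility zero.
\end{proof}

We next show that the voters sell enough. Their prices come from different
linear programs, and the following proposition connects these programs to one
common solution. It places no lower bound on the probability of the rung $v$.

\begin{proposition}\label{p:key}
Let $x$ attain $\Phi_S$, and let $v$ be the highest rung in the support of
$x_i$. If $v$ is not the lowest rung and $u$ is the rung before it, then
\[
\omega_i\bigl(G_{i,S}(u)-G_{i,S}(v)\bigr)\ge b_i(v).
\]
\end{proposition}
\begin{proof}
Put $\gamma=\hat b_i(v)/\omega_i$, so that $\hat b_i(u)/\omega_i\le\gamma/T$.
Let $z>0$ be the probability of $v$. Let $I$ be the set of rivals passed by $v$
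but not by $u$, and let $y_d=g_d-x_{id}$. For $d\in I$ we have $x_{id}=z$.

Moving the probability $z$ from $v$ to $u$ saves at least $z\gamma/2$ in cost.
It adds at most $z\sum_{d\in I}\sigma_d(y_d)$ in penalties. Since $x$ is
optimal,
\begin{equation}\label{e:slope}
\sum_{d\in I}\sigma_d(y_d)\ge\gamma/2 .
\end{equation}
Now hold voter $i$ at $v$, omit its cost, and keep the other distributions. No
gain decreases, so
\[
\Phi_S-G_{i,S}(v)\ge z\gamma+\sum_{d\in I}\int_{y_d+z}^{y_d+1}\sigma_d(y)\,dy .
\]
If $z\ge1/L$, the first term is at least $\gamma/L$. Otherwise each integral
includes the interval $[y_d+1/L,\,y_d+2/L]$. There
$\sigma_d\ge\sigma_d(y_d)/2$ by~\eqref{e:smooth}, so by~\eqref{e:slope} the sum
is at least $\gamma/(4L)$. In both cases $\Phi_S-G_{i,S}(v)\ge2\gamma/T$.

By~\eqref{e:G}, $G_{i,S}(u)\ge\Phi_S-\gamma/T$. Hence
$G_{i,S}(u)-G_{i,S}(v)\ge\gamma/T\ge b_i(v)/\omega_i$.
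\end{proof}

\begin{theorem}\label{t:win}
For all reports and all outcomes of the coins, Ladder-Dodgson makes $c$ a
Condorcet winner.
\end{theorem}
\begin{proof}
If $p_i(v)\ge b_i(v)$, then $\ell_i\ge v$. This is because prices are
nonnegative, so $\pi_i(v)-b_i(v)\ge\pi_i(\ell)\ge\pi_i(\ell)-b_i(\ell)$ for every
$\ell<v$. In particular, each voter reaches all of its levels of cost zero. If
$S_0=0$, every $\beta_d$ is zero and we are done.

Otherwise let $S=S_0$ and let $x$ attain $\Phi_S$. We claim that $g_d>r_d-1$ for
every rival $d$. If not, one of the $r_d$ cheapest voters for $d$, say $i$, has
$x_{id}<1$. By Proposition~\ref{p:ladder}(c), it has a rung that passes $d$ with
$\hat b_i\le A\beta_d$. Move a small probability $\varepsilon$ to this rung from
one that does not pass $d$. The cost rises by at most $\varepsilon A\beta_d$.
No penalty rises, and that of $d$ falls by
$\varepsilon S/w_d\ge\varepsilon S/t_d>\varepsilon A\beta_d$. This contradicts
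optimality.

So at least $r_d$ voters have $x_{id}>0$. It remains to show that each voter $i$
reaches the highest rung $v$ in the support of $x_i$. The lowest rung costs
nothing, so suppose $v$ has a preceding rung $u$. If $S\in\mathcal S_i$, then
Proposition~\ref{p:key} gives $p_i(v)\ge b_i(v)$, since $(u,v)$ is a hop. If
$S\notin\mathcal S_i$, then $S\le2^{-J}S_i\le S_i/(nm^2L)$
by~\eqref{e:scale}. Proposition~\ref{p:key} and~\eqref{e:G} now give
\[
b_i(v)\le\omega_imLS\le\omega_iS_i/(nm)\le p_i(v).\qedhere
\]
\end{proof}

To bound payments we use the \emph{surplus} $U_{i,S}=G_{i,S}(0)-\Phi_S$, the
amount by which voter $i$ improves the optimum. By~\eqref{e:G}, applied to the
lowest rung, $0\le U_{i,S}\le mLS$.

\begin{proposition}\label{p:surplus}
For every scale $S$ and all weights $\omega_i\ge1$,
\[
\sum_iU_{i,S}\le6L\rho\,(\Phi_S+2S)
\quad\text{and}\quad
\Phi_S\le\min\{AD_t^*+2S,\ nmLS\}.
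\]
\end{proposition}
\begin{proof}
Let $x$ attain $\Phi_S$. Sending voter $i$ to level zero and keeping the other
distributions shows that $U_{i,S}\le\sum_dx_{id}\,\sigma_d(g_d-1)$. Therefore
\[
\sum_iU_{i,S}\le\sum_dg_d\,\sigma_d(g_d-1).
\]
We have $2^{\lceil1/w_d\rceil}\le2(2m)^{1/(t_d+1)}\le3m^{1/(t_d+1)}$.
Integrating over $[g_d,g_d+w_d]$ also gives
$\varphi_d(g_d)\ge w_d\sigma_d(g_d)/2$. So by~\eqref{e:smooth},
\[
\sigma_d(g_d-1)\le6m^{1/(t_d+1)}\varphi_d(g_d)/w_d .
\]
Next, we claim that
\[
g_d\,\varphi_d(g_d)\le(r_d+t_d)\bigl(\varphi_d(g_d)+2S/m\bigr).
\]
This is clear if $g_d\le r_d+t_d$. Otherwise write $g_d=r_d+t_d+s$ and
$j=\lfloor s/w_d\rfloor$. By~\eqref{e:tail},
$s\,\varphi_d(g_d)\le(j+1)2^{-j}w_d\cdot2S/m\le t_d\cdot2S/m$, which proves the
claim. Since $(r_d+t_d)/w_d\le L(1+r_d/t_d)$ and
$\sum_d\varphi_d(g_d)\le\Phi_S$, the three displays give the first assertion.

For the second, take a solution attaining $D_t^*$ and raise each level to the
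rung given by Proposition~\ref{p:ladder}(c). The cost term is at most $AD_t^*$,
and the penalties total at most $2S$ by~\eqref{e:tail}. Alternatively, put every
voter on its lowest rung. This has no cost, and the penalties total at most
$nmLS$.
\end{proof}

\begin{theorem}\label{t:pay}
For all costs, the expected total payment of Ladder-Dodgson is at most
$\zeta(N)\,\rho\,D_t^*$, where
\[
\zeta(N)=2^{O((\log N)^{3/4}(\log\log N)^{1/4})}=N^{o(1)}.
\]
\end{theorem}
\begin{proof}
The prices overstate what swaps are worth, so many voters whom the linear
program does not use might accept them. The idea is that a voter who is paid
much would have a large surplus if its weight were one step larger, and that
the larger weight is at most $Q$ times less likely.

If $D_t^*=0$, all prices are zero by~\eqref{e:scale}. Otherwise let
$\mathcal S$ be the set of all powers of two that are at most $4AD_t^*$. It
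contains every $\mathcal S_i$. Let $U^+_{i,S}$ be the value of $U_{i,S}$ when
$\omega_i$ is replaced by $\Lambda\omega_i$. We claim that
\begin{equation}\label{e:pay}
\pi_i(\ell_i)\le\omega_i\Bigl(\frac{2S_i}{n}
+4CJ\sum_{S\in\mathcal S}U^+_{i,S}\Bigr).
\end{equation}
Put $V_S=G_{i,S}(0)-G_{i,S}(\ell_i)$. Each swap lies in at most $C$ hops, so
\[
\pi_i(\ell_i)\le\omega_i\Bigl(\frac{S_i}{n}
+C\sum_{S\in\mathcal S_i}V_S\Bigr).
\]
Thus either $\pi_i(\ell_i)\le2\omega_iS_i/n$, and~\eqref{e:pay} holds, or
$\pi_i(\ell_i)\le2\omega_iCJ\,V_S$ for some $S\in\mathcal S_i$. Consider the
second case. Since $b_i(\ell_i)\le\pi_i(\ell_i)$,
Proposition~\ref{p:ladder}(c) gives a rung $v\ge\ell_i$ with
\[
\frac{\hat b_i(v)}{\Lambda\omega_i}\le\frac{2ACJ\,V_S}{\Lambda}=\frac{V_S}{2}.
\]
Recall that $G_{i,S}$ does not depend on $\omega_i$. So~\eqref{e:G}, with weight
$\Lambda\omega_i$, gives
\[
U^+_{i,S}\ge G_{i,S}(0)-G_{i,S}(v)-V_S/2\ge V_S/2 ,
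\]
and~\eqref{e:pay} follows.

For $j<\Gamma$ we have $\Pr[j_i=j]\le Q\Pr[j_i=j+1]$, and
$\Pr[j_i=\Gamma]\le1/(nmL)$. The weights are independent and
$U^+_{i,S}\le mLS$, so
\begin{equation}\label{e:shift}
\E[U^+_{i,S}]\le Q\,\E[U_{i,S}]+S/n .
\end{equation}

We now sum over scales with Proposition~\ref{p:surplus}. Each of the $J$
largest scales in $\mathcal S$ has $\Phi_S\le9AD_t^*$. For the others, the
bounds $\Phi_S\le nmLS$ form a geometric series of sum at most $8AD_t^*/m$.
Also $\sum_{S\in\mathcal S}S\le8AD_t^*$. Hence, for all weights,
\[
\sum_{S\in\mathcal S}\sum_iU_{i,S}=O(LJA\rho D_t^*).
\]
Combining this with~\eqref{e:scale}, \eqref{e:pay}, \eqref{e:shift} and
$\omega_i\le\Lambda^\Gamma$ gives
\[
\E\Bigl[\sum_i\pi_i(\ell_i)\Bigr]
=O\bigl(\Lambda^{\Gamma+1}QLJ\bigr)\,\rho D_t^* .
\]
Finally, $\Gamma=\Theta((\log N/\log\log N)^{1/4})$. So both
$(\Gamma+1)\log\Lambda$ and $\log Q$ are
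$O((\log N)^{3/4}(\log\log N)^{1/4})$.
\end{proof}

Utilities are nonnegative, so the same bound holds for the expected total cost
of the swaps made.

The proofs never use the formula for $r_d$. They need only that $r_d,t_d\ge1$,
that at most $n$ voters take part, and that at least $r_d+t_d$ of these can pass
$d$. So they apply to any set multicover problem in which each seller can
supply an initial segment of its own public list of items. Ordinary set cover is
the case in which $r_d=1$ and $b_i$ is constant on positive levels. There, for
example, the expected payment is at most $\sqrt m\,N^{o(1)}$ times the least
cost of covering every item twice.

\section{Limits on truthful scores}
The factor $\rho$ is forced by incentives alone.

\begin{theorem}\label{t:lower}
Let $q,u\ge1$ be integers and put $r=(q+1)u-q$. For infinitely many $m$ there is
an election with $m$ candidates and at most $mr$ voters in which every rival has
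$r_d=r$, and for which the following holds. If an auction is truthful in
expectation and its expected payment is always at most $\alpha D_q$, then
\[
\alpha\ge\frac1{151}\Bigl(1+\frac rq\Bigr)m^{1/(q+1)} .
\]
This remains true if each voter has a single cost for all of its swaps.
\end{theorem}
\begin{proof}
Take $a\ge4q$ groups of $u$ \emph{ordinary} voters, and put $\nu=au$ and
$B=\binom a{q+1}$. The candidates are $c$, a rival for each set of $q+1$ groups,
and $B$ \emph{buffers}. Thus $m=2B+1$. An ordinary voter ranks first the rivals
whose sets contain its group, then the buffers, then $c$, and then the other
rivals. Add $\nu$ \emph{extra} voters. Of these, $q$ rank $c$ first. The others
rank all rivals above $c$ and all buffers below it.

There are $2\nu\le mr$ voters. Each buffer ties with $c$, and each rival has
$r_d=(q+1)u-q=r$. So if no extra voter moves, all but at most $q$ of the
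ordinary voters in a rival's groups must pass that rival. Any $q+1$ ordinary
voters lie in the groups of some rival. Hence, if no extra voter moves, all but
at most $q$ ordinary voters pass all $B$ buffers.

For a set $X$ of ordinary voters, define costs $b^X$ as follows. Each swap costs
$1$ for voters in $X$, nothing for the other ordinary voters, and an integer
$Z\ge4\alpha B(2q+1)$ for extra voters. Moving $c$ to the top of every ordinary
ranking gains $r+q$ votes against each rival. So $D_q\le2B|X|$ under $b^X$.

Let $|X|=2q+1$. Under $b^X$ the expected total cost is at most the expected
payment, which is at most $Z/2$. Thus, with probability at least $1/2$, no extra
voter moves. The members of $X$ therefore have expected total cost, and hence
expected total payment, at least $(q+1)B/2$.

Under $b^{X\setminus\{i\}}$, a voter $i\in X$ has no costs and could report its
costs from $b^X$. So its expected payment under $b^{X\setminus\{i\}}$ is at least
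its expected payment under $b^X$. Sum this over all such $X$ and $i\in X$. All
expected payments are nonnegative, so for some $Y$ of size $2q$ the expected
total payment under $b^Y$ is at least
\[
\frac{\binom\nu{2q+1}}{\binom\nu{2q}}\cdot\frac{(q+1)B}2
=\frac{\nu-2q}{2q+1}\cdot\frac{(q+1)B}2\ge\frac{\nu B}8 .
\]
As $D_q\le4qB$ under $b^Y$, we get $\alpha\ge\nu/(32q)$. Finally,
$m/3\le B\le(ea/(q+1))^{q+1}$ gives
$\nu\ge(r+q)m^{1/(q+1)}/(e\sqrt3)$, and $32e\sqrt3<151$.
\end{proof}

The example from the introduction shows that spare votes are necessary. It also
shows that an auction must overpay heavily if its edits always come close to
the cost $D_0$.

\begin{proposition}\label{p:none}
For every $m\ge3$ there is an election with the following property. Suppose an
auction is truthful in expectation and the expected cost of its swaps is always
at most $\alpha D_0$, where $\alpha\ge1$ is an integer. Then it pays at least
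$(m-1)/(4\alpha)$ in expectation on some costs for which $D_q\le q$ for all
$0\le q<m$. In particular, no such auction always pays at most a fixed multiple
of $D_0$.
\end{proposition}
\begin{proof}
For each $d\ne c$, take a \emph{specialist} who ranks only $d$ above $c$. Add
$m-1$ voters who rank $c$ last and for whom every positive level costs $1$.
Every $r_d$ is $1$. When all specialists have cost zero, $D_q\le q$.

Raise one specialist's cost to $1/(2\alpha)$. The expected cost of the swaps is
then at most $1/2$. So, with probability at least $1/2$, only specialists move,
and then this specialist must move. Its expected payment is therefore at least
$1/(4\alpha)$. By truthfulness it gets at least as much when its cost is zero.
Summing over the specialists gives the bound.

An auction that always paid at most $\alpha D_0$ would satisfy the hypothesis,
and so would pay a positive amount when $D_0=0$. This is a contradiction.
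\end{proof}

\section{Choosing the winner}\label{s:choose}
So far $c$ has been fixed. Selecting the candidate with the lowest payment need
not preserve truthfulness, because a report could then affect which auction is
carried out. With more spare votes in the benchmark, a random jury can make the
choice.

Each voter now reports costs for raising each candidate, and still cares only
about its payment and its own swaps. Let $W_\kappa(c)$ be the least cost of a
fractional solution that gains $\kappa(r_d+L)$ votes against every rival $d$ of
$c$. If there is none, let $W_\kappa(c)=\infty$.

\begin{theorem}\label{t:choose}
For $n\ge4$ there is a universally truthful, polynomial-time auction that
selects a candidate and always makes it a Condorcet winner. For all costs there
is an event of probability at least $1-1/m$ conditional on which its expected
payment is at most $4\zeta(N)\min_cW_{250}(c)$.
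\end{theorem}
\begin{proof}
Choose a uniformly random jury of $\lfloor n/3\rfloor$ voters. Jurors make no
swaps and are paid nothing. For each candidate $c$, let $W'(c)$ be the value of
$W_{25}(c)$ when only jurors may move. Select the candidate $c$ that minimizes
$W'(c)$, breaking ties in a fixed order.

Let $f'_d$ nonjurors rank the rival $d$ above $c$. Then
$f'_d-r_d\ge\lfloor n/2\rfloor-\lfloor n/3\rfloor\ge1$. Run Ladder-Dodgson among
the nonjurors with $t_d=\min\{r_d+L,\,f'_d-r_d\}$, as the remark at the end of
Section~\ref{s:upper} permits. A juror's utility is always zero, and nonjurors
cannot affect the selection. So the auction is universally truthful.

Let $c^*$ minimize $W_{250}$. We may assume that this minimum is finite. Before
drawing the jury, fix a solution $x^*$ attaining $W_{250}(c^*)$, and a solution
$x^c$ attaining each finite $W_{25}(c)$. We use the Chernoff bound for sampling
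without replacement~\cite{Hoe}: if numbers in $[0,1]$ are summed over a uniformly
random subset of fixed size, and the sum has mean $\mu$, then it is below
$\mu/2$ with probability at most $e^{-\mu/8}$.

The jury holds between a fifth and a third of the voters, and
$e^{-25L/12}\le m^{-3}$. So each of the following statements fails with
probability at most $m^{-3}$.
\begin{itemize}
\item For a given rival $d$ of $c^*$, the jurors gain at least $25(r_d+L)$ in
$x^*$.
\item For a given $c$ with $W_{25}(c)$ finite and a given rival $d$ of $c$, the
nonjurors gain at least $\frac{25}3(r_d+L)\ge2r_d+L$ in $x^c$.
\end{itemize}
There are fewer than $m^2$ statements, so all hold with probability at least
$1-1/m$. In that event the selected candidate satisfies
\[
W_{25}(c)\le W'(c)\le W'(c^*)\le W_{250}(c^*).
\]
The second statement then gives $t_d=r_d+L$ for every rival, so $\rho\le4$. It
also shows that $D_t^*\le W_{25}(c)$ among the nonjurors. Now apply
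Theorem~\ref{t:pay}.
\end{proof}

\section{Conclusion}
When swap costs are private, the worst-case price of making a given candidate a
Condorcet winner, relative to the cost of winning with spare votes, is governed
by the factor $\rho$ in~\eqref{e:rho}. Requiring polynomial time and universal
truthfulness, and allowing a separate cost for every swap, together lose only a
further factor of $(nm)^{o(1)}$.

Can this factor be made polylogarithmic? Can the auction be made deterministic,
like the greedy rule that suggested it? Randomness enters Ladder-Dodgson only
to limit the number of nearly competitive voters who accept their prices.

We have also not settled what happens when payments are ignored. Is there a
polynomial-time truthful auction for a given candidate whose swaps cost at most
$(nm)^{o(1)}D_0$? By Proposition~\ref{p:none}, such an auction would sometimes
have to pay far more than ours does.

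\end{document}
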